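# Efficient semiparametric inference with the predictive recursion marginal likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** The predictive recursion marginal likelihood is a fast tool for inference on the structural parameter of a semiparametric mixture. Its existing theory is first order. It identifies the limit of the normalized log likelihood, but does not give a sampling distribution for the maximizer. We expand the normalized log likelihood, its gradient and its Hessian, almost surely, for a class of exponential family mixtures with a smooth nonparametric mixing density. The gradient is the efficient score plus an explicit bias proportional to the sum of the weights. For weights of order $n^{-1/2}(\log n)^{-\kappa}$ with any $\kappa>0$, the maximizer is asymptotically normal and semiparametrically efficient, Hessian-based intervals have their nominal coverage, and Wilks's theorem holds. At $\kappa=0$ the normal limit acquires an explicit shift. The algorithm is not modified. Random-intercept regression, errors-in-variables and frailty models are treated as examples.

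*Keywords and phrases.* Asymptotic bias; efficient score; Laplace approximation; marginal likelihood; martingale; mixed effects model; stochastic approximation.

## 1. Introduction

Let $Y_1,\ldots,Y_n$ be independent observations, modeled by the mixture density
$$m_{f,\theta}(y)=\int_{\mathscr U}p(y\mid\theta,u)f(u)\,du,$$
where the structural parameter $\theta\in\Theta\subset\mathbb R^d$ and the mixing density $f$ are unknown. For a fixed $\theta$, the predictive recursion of Newton et al. (1998) estimates $f$ in one pass.

**PR Algorithm.** Given a density $f_0$ and weights $w_i\in(0,1)$, put $f_{0,\theta}=f_0$ and
$$f_{i,\theta}(u)=f_{i-1,\theta}(u)\Bigl\{1-w_i+w_i\frac{p(Y_i\mid\theta,u)}{m_{i-1,\theta}(Y_i)}\Bigr\},\qquad m_{i,\theta}=m_{f_{i,\theta},\theta}.$$

Martin and Tokdar (2011) proposed estimating $\theta$ by a maximizer $\hat\theta_n$ of the log marginal likelihood $\ell_n(\theta)=\sum_{i\le n}\log m_{i-1,\theta}(Y_i)$. With $m$ the true density and $a_n=\sum_{i\le n}w_i$, their main theorem shows that
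$$K_n(\theta)=\frac1n\sum_{i=1}^n\log\frac{m(Y_i)}{m_{i-1,\theta}(Y_i)}$$
converges pointwise to a minimal Kullback–Leibler divergence. Under an interiority condition the error is $O(a_n^{-1})$. They deduced consistency for finite $\Theta$ and recommended intervals based on the curvature of $\ell_n$, leaving the justification of these intervals open.

Later work has remained at first order. Dixit and Martin (2025) use the theorem to find the growth rate of an e-process. Lin and Tokdar (2026) obtain uniform convergence and consistency on a compact parameter set for a covariate-localized recursion. The available rates for $w_n\asymp n^{-\gamma}$ require $\gamma>2/3$, and Favaro and Fortini (2026) ask whether this restriction is intrinsic. More is known about costlier methods. In frailty and errors-in-variables models, van der Vaart (1996) proved efficiency of the joint maximum likelihood estimate, and Franssen et al. (2024) proved a Bernstein–von Mises theorem for Dirichlet process mixtures. To our knowledge, no such result has been published for $\hat\theta_n$.

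The gap is substantial. The known bound leaves an error of order $n^{2/3}$ or more in $\ell_n$, whereas a distribution theory requires local differences of $\ell_n$ to within $o(1)$. Moreover, $\ell_n$ is not an empirical process, since each summand depends on $\theta$ through the whole past of a nonlinear recursion.

This paper closes the gap for a class of correctly specified, infinite-dimensional mixtures. Section 2 defines the efficient score $\tilde s$, its covariance $\tilde I$, and an explicit vector $\Gamma$. In Section 3 we expand $K_n$ and its first two derivatives. When $w_n$ is within logarithmic factors of $n^{-1/2}$, the expansion gives
$$\sqrt n(\hat\theta_n-\theta^\star)=\tilde I^{-1}\Bigl\{\frac1{\sqrt n}\sum_{i=1}^n\tilde s(Y_i)+\frac{a_n}{4\sqrt n}\Gamma\Bigr\}+o(1)\quad\text{almost surely}.$$
Among these weights, therefore, $\hat\theta_n$ is efficient exactly when $a_n=o(\sqrt n)$ or $\Gamma=0$. Section 4 verifies the conditions in three examples, including the linear random-intercept model considered by Martin and Tokdar (2011).

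## 2. Approximation to the efficient score

We consider kernels of the form
$$p(y\mid\theta,u)=\exp\{u'T_\theta(y)+c_\theta(y)-b(\theta,u)\}\tag{1}$$
with respect to a $\sigma$-finite measure $dy$, and suppose that $m=m_{f^\star,\theta^\star}$. The argument $\theta$ is omitted when it equals $\theta^\star$, and a dot denotes the $\theta$-gradient at $\theta^\star$. Put
$$r_\theta(y,u)=p(y\mid\theta,u)/m(y),\qquad s=\dot r/r,\qquad \bar s(y)=\int\dot r(y,u)f^\star(u)\,du.$$
Let $P$ be conditional expectation given $T(Y)$ under $m$. Since $T$ is sufficient and complete for $u$, the efficient score and information are
$$\tilde s=\bar s-P\bar s,\qquad\tilde I=\mathsf E(\tilde s\tilde s');$$
see Lindsay (1983) and van der Vaart (1988).

In many standard models, $P\dot T$ and $P\dot c$ are polynomials in $T$. Then $Ps(\cdot,u)=\sum_\alpha g_\alpha(u)T^\alpha$, a finite sum over multi-indices. Because $T^\alpha r=e^{-b}\partial_u^\alpha(e^br)$, the vector of differential operators
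$$\mathcal D\varphi=\sum_\alpha g_\alpha e^{-b}\partial_u^\alpha(e^b\varphi)$$
satisfies
$$P\dot r=\mathcal Dr,\qquad\mathcal D1=0.\tag{2}$$
The second identity is the expectation of the first. Thus a change in $\theta$ acts on the law of $T$ like a differential operator applied to $f$. The recursion can learn to offset that part of the score, leaving $\tilde s$.

The noise in the recursion has a cost, described by
$$J=\int\mathsf E(r-1)^2f^\star\,du,\qquad\Gamma=\int\mathsf E\{\mathcal D(r^2)-2r\,\mathcal Dr\}f^\star\,du,$$
where $r=r(Y,u)$. The number $J$ is the chi-square information between $Y$ and the latent variable. A coordinate of $\Gamma$ vanishes whenever the corresponding coordinate of $\mathcal D$ has order one.

## 3. Asymptotic theory

### 3.1 Notation and preliminaries

Call a sequence *negligible* if it is $O\{(\log n)^{-k}\}$ for every $k$. Let $R_\theta(y)=\sup_{u,v}p(y\mid\theta,u)/p(y\mid\theta,v)$.

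**Assumption 1.** The observations are independent with density $m=m_{f^\star,\theta^\star}$, and $\theta^\star$ is interior to $\Theta$. The set $\mathscr U\subset\mathbb R^q$ is a compact rectangle, and $f^\star$ and $f_0$ are positive $C^\infty$ densities on it.

**Assumption 2.** The weights are nonincreasing. For some $\gamma\in[1/2,1)$ and $C<\infty$, they satisfy $(\log n)^{-C}\le n^\gamma w_n\le(\log n)^C$ for large $n$.

**Assumption 3.** The kernel has the form (1), with $b$ analytic near $\{\theta^\star\}\times\mathscr U$. The maps $\theta\mapsto T_\theta(y),c_\theta(y)$ extend holomorphically to a fixed complex neighborhood of $\theta^\star$, on which
$$1+|T_\theta(y)|+|c_\theta(y)-c_{\theta^\star}(y)|\le M(y).$$
Here $\mathsf Ee^{cM}<\infty$ for some $c>0$. The law of $T$ dominates a positive multiple of Lebesgue measure on some cube.

**Assumption 4.** The entries of $P\dot T$ and $P\dot c$ are polynomials in $T$, and $\tilde I$ is nonsingular.

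**Assumption 5.** For some $c>0$, $\mathsf ER_{\theta^\star}^{2+c}<\infty$.

Assumption 1 is a smooth version of the interiority condition in the theorem below. It does not require $f_0$ to be close to $f^\star$. Assumption 5 is the likelihood ratio condition of Martin and Tokdar (2011) with a slightly larger exponent, imposed only at $\theta^\star$.

For comparison, let $K^\star(\theta)=\inf_fK(m,m_{f,\theta})$, where $K$ is Kullback–Leibler divergence. In our setting $K^\star(\theta^\star)=0$.

**Theorem 1** (Martin and Tokdar 2011, Theorem 2). *Under Assumptions 1–6 of that paper, $K_n(\theta)\to K^\star(\theta)$ almost surely for each $\theta$. If the infimum is attained at an interior mixing density and $\sum_na_nw_n^2<\infty$, the difference is $O(a_n^{-1})$ almost surely.*

### 3.2 Main results

**Theorem 2.** *Under Assumptions 1–5, fix any $B>0$. Almost surely there is a negligible sequence $\varepsilon_n$ such that*
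$$K_n(\theta^\star)=\frac{a_n}{4n}J+O(\varepsilon_n/a_n),\tag{3}$$
$$\nabla K_n(\theta^\star)=-\frac1n\sum_{i=1}^n\tilde s(Y_i)-\frac{a_n}{4n}\Gamma+O(\varepsilon_n/a_n),\tag{4}$$
$$\sup_{|\theta-\theta^\star|\le(\log n)^Ba_n^{-1/2}}|\nabla^2K_n(\theta)-\tilde I|=O(\varepsilon_n).\tag{5}$$

*Proof.* See Appendix 1. ∎

For $\gamma>2/3$, (3) improves the rate of Theorem 1 at $\theta^\star$ by every power of $\log n$. It also covers the previously excluded range $1/2\le\gamma\le2/3$. For $\gamma=1/2$ it gives the exact equivalent $K_n(\theta^\star)\sim Ja_n/(4n)$, of order $n^{-1/2}$ up to logarithms. In that case the remainder in (4) is $o(n^{-1/2})$, so
$$\ell_n(\theta^\star+h/\sqrt n)-\ell_n(\theta^\star)=\frac{h'}{\sqrt n}\Bigl\{\sum_{i=1}^n\tilde s(Y_i)+\frac{a_n}4\Gamma\Bigr\}-\frac12h'\tilde Ih+o(1)$$
almost surely, uniformly over bounded $h$.

To treat the global maximizer we add one condition.

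**Assumption 6.** The set $\Theta$ is compact and convex. The function $\log p$ and its $\theta$-gradient are continuous in $(\theta,u)$. Both $\sup_{\theta,u}|\nabla\log p(Y\mid\theta,u)|$ and $\sup_\theta R_\theta(Y)$ are integrable. If $\int p(\cdot\mid\theta,u)\,dF(u)=m$ almost everywhere for a probability measure $F$ on $\mathscr U$, then $\theta=\theta^\star$.

**Theorem 3.** *Under Assumptions 1–6, almost surely, $\hat\theta_n$ is unique for large $n$, $-n^{-1}\nabla^2\ell_n(\hat\theta_n)\to\tilde I$, and*
$$\hat\theta_n-\theta^\star=\tilde I^{-1}\Bigl\{\frac1n\sum_{i=1}^n\tilde s(Y_i)+\frac{a_n}{4n}\Gamma\Bigr\}+O(\varepsilon_n/a_n)\tag{6}$$
*with $\varepsilon_n$ negligible. Moreover:*

*(a) If $\gamma=1/2$ and $a_n/\sqrt n\to\alpha\in[0,\infty)$, then in distribution*
$$\sqrt n(\hat\theta_n-\theta^\star)\to N(\alpha\tilde I^{-1}\Gamma/4,\ \tilde I^{-1}),$$
*and $2\{\ell_n(\hat\theta_n)-\ell_n(\theta^\star)\}$ tends to a $\chi^2_d$ law with noncentrality $\alpha^2\Gamma'\tilde I^{-1}\Gamma/16$.*

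*(b) Let $\pi$ be a prior density that is positive and continuous at $\theta^\star$. The total variation distance between the density proportional to $e^{\ell_n}\pi$ and $N\{\hat\theta_n,(n\tilde I)^{-1}\}$ tends to zero almost surely.*

*Proof.* Appendix 2 shows that, almost surely for large $n$,
$$K_n(\theta)\ge c|\theta-\theta^\star|^2-Ca_n/n\quad\text{for all }\theta\in\Theta.\tag{7}$$
Also $a_n/n\le(\log n)^C/a_n$. Hence, by (3), we can choose $B$ so that $\ell_n(\theta)-\ell_n(\theta^\star)\le-n/a_n$ off the interior of the ball in (5). On that ball $\ell_n$ is eventually strictly concave. So $\hat\theta_n$ is unique, and
$$0=\nabla K_n(\theta^\star)+\{\tilde I+O(\varepsilon_n)\}(\hat\theta_n-\theta^\star).$$
By (4) and the law of the iterated logarithm, $|\nabla K_n(\theta^\star)|\le(\log n)^C/a_n$. This proves (6). Part (a) follows from the central limit theorem and (5).

For (b), substitute $h=\sqrt n(\theta-\hat\theta_n)$. On the ball, $\ell_n(\theta)-\ell_n(\hat\theta_n)=-h'\{\tilde I+o(1)\}h/2$ uniformly, so dominated convergence applies. The complement contributes at most $n^{d/2}e^{-n/a_n}\to0$. ∎

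### 3.3 Illustration: the choice of weights

Take $w_i=c(i+1)^{-1/2}\{\log(i+2)\}^{-\kappa}$ with $0<c\le1$.

If $\kappa>0$, then $\alpha=0$ and $\hat\theta_n$ is asymptotically linear with the efficient influence function. Hessian-based intervals and likelihood ratio regions then have their nominal asymptotic coverage. For $\kappa>1/2$ these weights also satisfy the usual requirements $\sum w_i=\infty$ and $\sum w_i^2<\infty$.

If $\kappa=0$, then $\alpha=2c$ and the limit is centered at $c\tilde I^{-1}\Gamma/2$. So the condition $\kappa>0$ cannot be dropped unless $\Gamma=0$.

For the customary choice $w_i=(i+1)^{-2/3}$, (6) gives $\hat\theta_n-\theta^\star=o(n^{-1/3})$ almost surely.

## 4. Examples

In each example we suppose that Assumptions 1 and 2 hold and that $\Theta$ is a compact convex subset of the parameter space. Formulas are evaluated at $\theta^\star$.

### 4.1 Random-intercept regression

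One observation consists of $k\ge2$ pairs $(X_j,V_j)$, with $V_j=U+X_j'\beta+\sigma e_j$ and $\theta=(\beta,\sigma^2)$. The covariate array $X$, the intercept $U$ and the standard normal errors are independent. Suppose that $\mathsf Ee^{c|X|^2}<\infty$ for some $c>0$ and that $\Sigma=\mathsf E\sum_j(X_j-\bar X)(X_j-\bar X)'$ is nonsingular. The law of $X$ is absorbed into $dy$.

Here $T_\theta=kZ/\sigma^2$, where $Z=\bar V-\bar X'\beta$. We may take $M=C(1+|X|^2+|V|^2)$, and $\sup_\theta R_\theta\le Ce^{C(|X|+|V|)}$. The within-subject contrasts identify $\theta$.

The kernel is the density of these contrasts times $N(Z\mid u,\sigma^2/k)$. The score of the first factor has conditional mean zero given $(X,Z)$, and $Z$ is independent of $X$. Consequently the polynomial condition holds, with
$$\mathcal D_\beta=(\mathsf E\bar X)\,\partial_u,\qquad\mathcal D_{\sigma^2}=\partial_u^2/(2k).$$
With $g$ the density of $Z$, the matrix $\tilde I$ is block diagonal with blocks
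$$\Sigma/\sigma^2+\operatorname{var}(\bar X)\int (g')^2/g\qquad\text{and}\qquad(k-1)/(2\sigma^4).$$
Thus Assumptions 3–6 hold, and
$$\Gamma_\beta=0,\qquad\Gamma_{\sigma^2}=\frac1k\int\mathsf E(\partial_ur)^2f^\star\,du>0.$$
The estimate of $\beta$ is efficient for all weights in Assumption 2 with $\gamma=1/2$. The estimate of $\sigma^2$ is shifted upward by $a_n\sigma^4\Gamma_{\sigma^2}/\{2(k-1)n\}$.

### 4.2 Errors in variables

Let $Y=(U+\sigma e_1,\ \beta_0+\beta_1U+\sigma e_2)$ with independent standard normal errors, and $\theta=(\beta_0,\beta_1,\sigma^2)$. Then $T_\theta=\{y_1+\beta_1(y_2-\beta_0)\}/\sigma^2$, and the moment conditions hold as before.

The residual $V=y_2-\beta_0-\beta_1y_1$ is normal and independent of $T$. Since $\dot T$ and $\dot c$ are polynomials in $(T,V)$, their conditional means are polynomials in $T$. The coordinates of $\tilde s$ are nonzero multiples of $V$, $V\,\mathsf E(U\mid T)$ and $V^2-\mathsf EV^2$. They are linearly independent because $\mathsf E(U\mid T)$ is strictly increasing. The mean and covariance of $Y$ identify $\theta$, so Theorems 2 and 3 apply.

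### 4.3 Exponential frailty

Given $U=u$, let the two coordinates of $Y$ be independent exponentials with rates $u$ and $\theta u$. Take $\mathscr U=[u_1,u_2]$ with $0<u_1<u_2<3u_1/2$ and $(u_2-u_1)\max\Theta<u_1\theta^\star$. These restrictions give the required moments of $R_\theta$.

Now $T_\theta=-(y_1+\theta y_2)$, $M=C(1+y_1+y_2)$ and $P\dot T=T/(2\theta)$. The efficient score $\mathsf E(U\mid T)(y_1-\theta y_2)/(2\theta)$ is nondegenerate, and the median of $y_1/y_2$ identifies $\theta$. Since $\mathcal D=u\partial_u/(2\theta)$, we have $\Gamma=0$. Hence $\hat\theta_n$ is efficient whenever $\gamma=1/2$.

## 5. Discussion

Two errors compete in (4). The noise of the recursion produces a bias proportional to $a_n/n$, and its incomplete convergence contributes to the remainder $\varepsilon_n/a_n$. A remainder of order $1/a_n$ would make it impossible for both terms to be $o(n^{-1/2})$. Smoothness of the mixing density supplies the factor $\varepsilon_n$, which is why efficiency is attainable near $\gamma=1/2$.

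The stronger conclusions require stronger hypotheses than those of Theorem 1. We do not treat mis-specified models, general kernels, or mixing distributions that are discrete or vanish on part of $\mathscr U$. For $\gamma>1/2$ we give only an upper bound on the remainder in (6). Finally, $a_n/\sqrt n$ tends to zero slowly for the efficient weights, so the explicit bias in (6) may matter in moderate samples.

## Appendix 1: Proof of Theorem 2

We first control the recursion at $\theta^\star$ and then show that it is stable under small complex perturbations of $\theta$. Cauchy's estimates give (5). Expansions (3) and (4) come from an identity for $K(f^\star,f_i)$ and from its derivative along an approximately least favorable direction.

Several devices are borrowed. The use of $K(f^\star,f_i)$ as a Lyapunov function follows Tokdar et al. (2009) and Martin and Tokdar (2009). Dividing a recursion by its weights and summing by parts is as in Polyak and Juditsky (1992). Approximately least favorable directions are used by Murphy and van der Vaart (2000). Lemma 4 is a discrete analogue of Hölder regularity estimates for analytic semigroups (Lunardi 1995).

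### A1.1 Conventions and four lemmas

Take $\theta^\star=0$, $L=\log n$ and $\mathscr A_i=\sigma(Y_1,\ldots,Y_i)$. Bounds hold almost surely for all large $n$. The constants $c,C$ are nonrandom and may change between occurrences. The symbol $\varepsilon$ denotes a generic, possibly random, negligible bound that is uniform in the other indices, so $L^C\varepsilon=\varepsilon$. We write $O(n^{-\infty})$ for a term that is $O(n^{-k})$ for every $k$. Assumption 2 gives
$$a_n\ge n^c,\qquad\sum_{i\le n}w_i^2+\max_{i\le n}a_iw_i\le L^C,\qquad a_n+\sqrt n+w_n^{-1}\le L^Cn/a_n.\tag{8}$$
Let $\mathscr Y_n=\{M\le L^{5/4}\}$. Its complement has probability $O(n^{-\infty})$, so $Y_1,\ldots,Y_n\in\mathscr Y_n$ for large $n$.

Integrating over the points within distance $(1+|T|)^{-1}$ of a maximizer of $p(y\mid\cdot)$ shows that $r\le CM^q$. By Assumption 3, for complex $(\theta,v)$ near $(0,u)$ with $u\in\mathscr U$,
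$$|r_\theta(y,v)|\le CM^q\exp\{CM(|\theta|+|v-u|)\}.\tag{9}$$
Hence there is a fixed complex neighborhood $W$ of $\mathscr U$ on which $|r_\theta(y,\cdot)|\le\bar r(y)$ for small $\theta$, with $\mathsf E\bar r^8<\infty$. On $\mathscr Y_n$, the bound (9) is at most $L^C$ when $|\theta|+|v-u|\le2L^{-2}$. Cauchy's estimates give corresponding bounds for derivatives and Taylor remainders. By analytic continuation, $\mathsf Er_\theta=1$ for complex $\theta$.

Write $\|\cdot\|$ for the norm and $\langle\cdot,\cdot\rangle$ for the bilinear pairing in complex $L^2(f^\star)$ or $L^2(m)$. Define
$$A_\theta x(y)=\int r_\theta(y,u)x(u)f^\star(u)\,du,\qquad A^*v(u)=\int r(y,u)v(y)m(y)\,dy,\qquad H=A^*A.$$
The operator $A$ is a conditional expectation, so it contracts both $L^2$ and supremum norms. Also $Ax$ is a function of $T$, $A^*P=A^*$, and $\sup_W|A^*v|\le C\|v\|$.

We use three classical facts about polynomials on a rectangle (see Timan 1963).

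- *Markov's inequality.* A polynomial $\pi$ of degree $k$ satisfies $\|\nabla\pi\|_\infty\le Ck^2\|\pi\|_\infty$. So $|\pi|\ge\|\pi\|_\infty/2$ on a set of measure at least $ck^{-2q}$, and $\|\pi\|_\infty\le Ck^q\|\pi\|$.
- *Jackson's theorem.* A function $\varphi\in C^j$ is uniformly within $C_jk^{-j}\|\varphi\|_{C^j}$ of a polynomial of degree $k$.
- *Bernstein's theorem.* If $\varphi$ is holomorphic and bounded by $n^C$ within distance $L^{-2}$ of $\mathscr U$, its Chebyshev coefficients of degree $k$ are $O(n^Ce^{-ck/L^2})$. So $\varphi$ is within $O(n^{-\infty})$ of a polynomial of degree at most $L^4$, in each fixed $C^j$ norm.

**Lemma 1.** *There is a vector $G=G_n$ of nonrandom operators on $L^2(f^\star)$ with $\|G\|\le L^C$, $G^*1=0$ and $\|P\dot A-AG\|=O(n^{-\infty})$. Also $\|G^*\varphi-\mathcal D\varphi\|=O(n^{-\infty})$, uniformly over holomorphic $\varphi$ with $\sup_W|\varphi|\le1$.*

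*Proof.* Put $G^*=\mathcal D\Pi$, where $\Pi$ is the orthogonal projection onto polynomials of degree at most $L^4$. Markov's inequality bounds $\|G\|$ and, together with Bernstein's theorem, gives the last claim. By (2), $G^*1=0$ and $\dot A^*Pv=\mathcal DA^*v$. Apply the last claim to $A^*v$ and take adjoints. ∎

**Lemma 2.** *Fix $c>0$. Uniformly over $x$ with $\int|x|f^\star\le2$ and $\int|Ax|m\le n^{-c}$:*

*(a) $|\langle\varphi,x\rangle|\le C_kL^{-k/2}\|\varphi\|_{C^k}$ for every $k\ge3q$;*

*(b) $\sup_{\mathscr Y_n}|Ax|\le\varepsilon$.*

*Furthermore, there is a nonrandom negligible $\nu_n\ge a_n^{-1/4}$ such that:*

*(c) every holomorphic $\varphi$ with $\sup_W|\varphi|\le1$ can be written as $A^*v+\varphi^\circ$, with $\|v\|\le a_n^{1/4}$ and $\|\varphi^\circ\|\le\nu_n$.*

*Proof.* Let $\Lambda_x(\xi)=\int e^{u'\xi-b(u)}x(u)f^\star(u)\,du$ for $\xi\in\mathbb C^q$. Then $Ax=\Lambda_x(T)/\Lambda_1(T)$, so $\Lambda_x$ has $L^1$ norm at most $Cn^{-c}$ on a fixed cube.

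On $|\xi|\le\varrho$, with $\varrho\ge1$, the Taylor polynomial of $\Lambda_x$ of degree $j-1$ has error at most $e^{C\varrho}(C\varrho/j)^j$. Expansion in Legendre products bounds that polynomial on the same set by $(C\varrho)^j$ times its $L^1$ norm on the cube. With $\varrho=L^{3/4}$ and $j=\lceil L^{4/5}\rceil$, this gives
$$\sup_{|\xi|\le\varrho}|\Lambda_x(\xi)|\le(C\varrho)^jn^{-c}+e^{C\varrho}(C\varrho/j)^j\le e^{-\varrho}.$$

For (a), extend $\varphi e^b$ to a compactly supported $C^k$ function and use Fourier inversion. Since $\Lambda_x$ is bounded on $\mathrm i\mathbb R^q$, the pairing is at most $C_k\|\varphi\|_{C^k}(e^{-\varrho}+\varrho^{q-k})$.

For (b), write $T=te$ with $|e|=1$ and $0\le t\le L^{5/4}$, and put $\mu=\max_uu'e$. The function $\zeta\mapsto e^{-\mu\zeta}\Lambda_x(\zeta e)$ is bounded by $C$ in the right half-plane and by $e^{-\varrho}$ on $[-\mathrm i\varrho,\mathrm i\varrho]$. Seen from $t$, this segment has harmonic measure at least $cL^{-1/2}$. The two-constants theorem gives $|\Lambda_x(T)|\le C\exp(\mu t-cL^{1/4})$. On the other hand, $\Lambda_1(T)\ge ce^{\mu t}(1+t)^{-q}$.

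For (c), let $\varphi^\circ$ be the projection of $\varphi$ onto the spectral subspace of $H$ for $[0,a_n^{-1/2})$, and put $v=AH^{-1}(\varphi-\varphi^\circ)$. Apply (a) to $x=\overline{\varphi^\circ}/\|\varphi^\circ\|$, which satisfies $\|Ax\|\le a_n^{-1/4}$ and $\langle\varphi,x\rangle=\|\varphi^\circ\|$. ∎

**Lemma 3.** *For each $n$, consider at most $n^C$ martingale difference sequences $(d_l)$ in a separable Hilbert space, with $\|d_l\|\le\alpha_l\le n$ and $\alpha_l$ predictable. Almost surely for large $n$, all of them satisfy, for all $j<i\le n$,*
$$\Bigl\|\sum_{j<l\le i}d_l\Bigr\|\le2L^2\Bigl[\Bigl\{\sum_{j<l\le i}\mathsf E(\|d_l\|^2\mid\mathscr A_{l-1})\Bigr\}^{1/2}+\max_{j<l\le i}\alpha_l\Bigr]+n^{-5}.$$

*Proof.* Suppose a Hilbert-valued martingale has increments bounded by $a$ and total conditional variance bounded by $v^2$. By Pinelis (1994, Theorem 3.4), its maximal norm exceeds $t$ with probability at most $2\exp\{-t^2/(2v^2+2at/3)\}$. Take $t=L^2(a+v)$. Apply this from each starting time and for all dyadic $a,v\in[n^{-7},n^2]$, stopping before either bound is exceeded. A union bound and Borel–Cantelli finish the proof. ∎

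When applying Lemma 3, we set the $l$th summand to zero, before centering, if $Y_l\notin\mathscr Y_n$ or if the predictable bounds assumed on the state at time $l-1$ fail. In each application this leaves the summands unchanged for large $n$, and the truncation to $\mathscr Y_n$ changes conditional means by $O(n^{-\infty})$. For complex $\theta$ we use only truncated means.

Now put
$$N=\lfloor e^{\sqrt L}\rfloor,\qquad t_i=1+a_i-a_N,\qquad\omega_{ji}=(1-t_j/t_i)^{1/2}\quad(N\le j<i\le n).$$
Then $w_N\le\varepsilon$, $a_n/2\le t_n\le a_n$ and $\omega_{ji}\ge1/n$. Since $w_l\le L^C/t_l$,
$$\sum_{j<l\le i}w_l^2\le L^C\log(t_i/t_j)\le L^C\omega_{ji}^2.\tag{10}$$
For sequences indexed by $N,\ldots,n$, or by an initial segment of this range, define
$$|F|_0=\max_i\|F_i\|,\qquad|F|_1=|F|_0+\max_{j<i}\frac{\|F_i-F_j\|}{\omega_{ji}},\qquad[e]=\max_it_i^{1/2}\|e_i\|.$$

**Lemma 4.** *If $X_N=F_N$ and $X_i=(I-w_iH)X_{i-1}+w_iA^*e_{i-1}+F_i-F_{i-1}$, then*
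$$|X|_0\le CL(|F|_0+[e]),\qquad|X|_1+[AX]\le CL(|F|_1+[e]).$$

*Proof.* Let $\Phi_{ji}=\prod_{j<l\le i}(I-w_lH)$. As $0\le H\le I$, the spectral theorem gives $\|H^\alpha\Phi_{ji}\|\le C_\alpha(1+t_i-t_j)^{-\alpha}$. In such bounds a factor $A$ or $A^*$ counts as $H^{1/2}$. Summation by parts gives
$$X_i=\Phi_{ji}(X_j+F_i-F_j)+\sum_{j<l\le i}w_l\Phi_{li}\{H(F_i-F_{l-1})+A^*e_{l-1}\}.\tag{11}$$
Put $g_l=1+t_i-t_l$. Comparison with integrals shows that
$$\sum w_lg_l^{-1}\le CL,\qquad\sum w_l(g_lt_{l-1})^{-1/2}\le C,\qquad\sum w_lg_l^{-1}t_{l-1}^{-1/2}\le CLt_i^{-1/2}.$$
With $j=N$, the first two bounds control $|X|_0$. Applying $A$ to (11), and using $\|F_i-F_{l-1}\|\le|F|_1(g_l/t_i)^{1/2}$, controls $[AX]$.

Increments with $t_j<t_i/2$ are controlled by $|X|_0$. For the other increments, use (11) together with
$$\|(\Phi_{ji}-I)X_j\|\le(t_i-t_j)^{1/2}\|AX_j\|,\qquad\sum_{j<l\le i}w_lg_l^{-1/2}\le2(t_i-t_j)^{1/2}.\qquad∎$$

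### A1.2 The recursion at the true parameter

Define
$$\phi_i=\log(f_i/f^\star),\qquad x_i=e^{\phi_i}-1,\qquad z_i=Ax_i=m_i/m-1,$$
$$\rho_{i,\theta}(u)=p(Y_i\mid\theta,u)/m_{i-1,\theta}(Y_i),\qquad D_i=-\langle1,\phi_i\rangle=K(f^\star,f_i).$$
Put $v_i=z_i^2/(1+z_i)\ge0$ and $\chi_i=\langle1,v_i\rangle$. Then
$$\phi_i-\phi_{i-1}=\log\{1+w_i(\rho_i-1)\},\qquad\mathsf E(\rho_i-1\mid\mathscr A_{i-1})=A^*(v_{i-1}-z_{i-1}).$$
Define $\psi_i$ by
$$\phi_i=\psi_i+A^*(Q_i-V_i),\qquad Q_i=\sum_{l\le i}w_lv_{l-1},\qquad V_i=\sum_{l\le i}w_lz_{l-1}.\tag{12}$$

**Lemma 5.** *We have $\max_{N\le i\le n}\|\phi_i\|_\infty\le\varepsilon$ and $|x|_1+|\phi|_1+|\psi-\psi_N|_1+[z]\le L^C$.*

*Proof. Step 1: $\psi$ is smooth.* The sequence $\psi_i-\phi_0$ is the martingale $\sum_{l\le i} w_l\{\rho_l-\mathsf E(\rho_l\mid\mathscr A_{l-1})\}$ plus the sum of the remainders $\log\{1+w_l(\rho_l-1)\}-w_l(\rho_l-1)$. With $M$ and $R$ evaluated at $Y_l$,
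$$\rho_l\le R,\qquad|\partial_u^\alpha\rho_l|\le C_\alpha M^{|\alpha|}\rho_l,\qquad1+w_l(\rho_l-1)\ge\max(1-w_1,w_l\rho_l).$$
By the chain rule, the $l$th remainder has $C^k$ norm at most $C_kw_l^2R^2M^k$. This is integrable by Assumptions 3 and 5.

Doob's inequality in a Sobolev space embedded in $C^k$ now gives $\mathsf E\max_{i\le n}\|\psi_i\|_{C^k}\le C_k(1+\sum_{l\le n}w_l^2)$. Borel–Cantelli along powers of two yields
$$\max_{i\le n}\|\psi_i\|_{C^k}\le L^C\quad\text{eventually, with $C$ independent of }k.\tag{13}$$
Since $\langle1,V_n\rangle=0$ and $D_n\ge0$, integrating (12) gives
$$\sum_{i<n}w_{i+1}\chi_i=\langle1,Q_n\rangle\le\|\psi_n\|_\infty\le L^C.\tag{14}$$

*Step 2: $D_i$ is negligible on average.* The symmetrized divergence dominates $D_i$, so
$$D_i\le\langle\phi_i,x_i\rangle=\langle\psi_i,x_i\rangle+\langle Q_i,z_i\rangle-\langle V_i,z_i\rangle.$$
We have $|z_i|\le CM^q$ and $0\le Q_i\le Ca_n(R+M^q)$. Hence $\mathscr Y_n^c$ contributes $O(n^{-\infty})$ to the second term on the right. By (13) and (14), the first two terms are always at most $L^C$.

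If $\chi_i\le a_n^{-1/2}$, then $\int|z_i|m\le\chi_i^{1/2}\le n^{-c}$, and Lemma 2(a,b) makes both terms negligible. By (14), the remaining indices have total weight at most $L^Ca_n^{1/2}$. For the third term,
$$2\sum_{i<n}w_{i+1}\langle V_i,z_i\rangle=\|V_n\|^2-\sum_{i<n}w_{i+1}^2\|z_i\|^2\ge-L^C.$$
Therefore $\sum_{i<n}w_{i+1}D_i\le\varepsilon a_n$.

*Step 3: $D_n$ is negligible.* For fixed $k$, the window $[n-nL^{-k},n)$ has total weight at least $a_nL^{-k-C}$. It therefore contains an index $i$ with $D_i\le\varepsilon$. The increment $D_l-D_{l-1}$ is bounded in absolute value by $Cw_lR(Y_l)$, and its conditional mean is at most $Cw_l^2$.

Cut $[2^{j-1},2^{j+1}]$ into $j^k$ nearly equal intervals. On each of them, $\sum w_l^2\le j^{C-k}$. Let $p>2$ be the exponent in Assumption 5, and fix $K>0$. By Burkholder's inequality, the probability that the martingale part of $D$ oscillates by more than $j^{-K}$ on some interval is
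$$O(j^{k+pK+(C-k)p/2}).$$
This is summable in $j$ when $k$ is large. For $2^j\le n\le2^{j+1}$, the window meets a bounded number of intervals. Thus $D_n=O(L^{-K})$ for every $K$.

*Step 4: the supremum norm.* Apply Jackson's theorem to $\psi_n$ and Bernstein's theorem to $A^*(Q_n-V_n)$. They show that $\phi_n$ is uniformly within $\varepsilon$ of a polynomial $\pi$ of degree at most $L^4$. Also
$$D_n=\langle1,e^{\phi_n}-1-\phi_n\rangle\ge c\langle1,\min(1,\phi_n^2)\rangle.$$
Markov's inequality gives $\min(1,\|\pi\|_\infty^2)\le CL^{8q}(D_n+\varepsilon)$. Hence $\|\phi_n\|_\infty$ is negligible. Because $\log N\sim L^{1/2}$, so is its maximum over $[N,n]$.

*Step 5: the path norms.* By (12), Lemma 4 applies with
$$X=x,\qquad e=v,\qquad F=(x-\phi)+\phi_N+\psi-\psi_N.$$
Step 4 gives $[v]\le\varepsilon[z]$ and $|x-\phi|_1\le\varepsilon|x|_1$. It also gives $\rho_l\le L^C$ for $l>N$ when $Y_l\in\mathscr Y_n$. So Lemma 3 and (10) give $|\psi-\psi_N|_1\le L^C$. Consequently
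$$|x|_1+[z]\le L^C+\varepsilon(|x|_1+[z]),$$
and the lemma follows. ∎

### A1.3 Stability under complex perturbations

Say that the recursion is *regular through time $i$* on a complex ball about zero if $m_{l-1,\theta}(Y_l)$ and $f_{l,\theta}(u)$ have no zeros there, for $l\le i$ and $u\in\mathscr U$. Then $\Delta_l=\log(f_{l,\theta}/f_l)$ is holomorphic in $\theta$ and vanishes at zero. Put
$$\xi_l=e^{\phi_l}(e^{\Delta_l}-1),\qquad X_l=\xi_l+\theta'Ge^{\phi_l},\qquad\zeta_l=1_{\mathscr Y_n}(m_{l,\theta}-m_l)/m.$$
Define $\eta_l$ by
$$\zeta_l=AX_l+\theta'(I-P)\dot Ae^{\phi_l}+\eta_l.\tag{15}$$

**Lemma 6.** *Let $\beta=\beta_n\ge1/n$ be nonrandom and negligible. Let $\delta=\delta_n>0$ be $\mathscr A_N$-measurable, with*
$$\delta\le4L^Ba_n^{-1/2},\qquad\delta+\nu_na_n\delta^2\le\beta.$$
*Suppose that on $|\theta|<2\delta$ the recursion is regular through time $N$ and $\max_{l\le N}\|\Delta_l\|_\infty\le\beta$. Then on $|\theta|<\delta$ it is regular through time $n$, and*
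$$\max_{l\le n}\|\Delta_l\|_\infty+[AX]+[\eta]\le L^C\beta.$$

*Proof.* Take a nonrandom $n^{-5}$-net, of size at most $n^C$, of the complex ball of radius 2, and scale it by $\delta$. This grid is $\mathscr A_N$-measurable, so Lemma 3 applies at all its points simultaneously.

Fix a grid point $\theta$ and an initial segment of $[N,n]$ on which the recursion is defined. On this segment set
$$\sigma=\max_l\|\Delta_l\|_\infty,\qquad\tau=|\Delta|_1+[AX],$$
and suppose that $\sigma\le1/10$. Write $\mu$ for any bound of the form $L^C\{\beta+(\varepsilon+\sigma)(\sigma+\tau)\}$. We first show that $\sigma+\tau\le\mu$. Throughout we use
$$a_n^{1/2}|\theta|\le L^C,\qquad a_n^{3/4}|\theta|^2\le\nu_na_n|\theta|^2\le4\beta.$$

*The remainder in (15).* By (9), pointwise on $\mathscr Y_n$,
$$|\zeta_l-AX_l|\le L^C|\theta|,\qquad|AX_l|\le2\sigma+L^C|\theta|.\tag{16}$$
In particular $|z_l+\zeta_l|\le1/2$. By Lemma 1, in $L^2(m)$,
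$$\eta_l=(A_\theta-A)\xi_l+(A_\theta-A-\theta'\dot A)e^{\phi_l}+O(n^{-\infty}).$$
Apply Lemma 2(c) to $r_\theta(y,\cdot)-r(y,\cdot)$, which is bounded on $W$ by $C|\theta|\bar r(y)$. This gives
$$\|\eta_l\|\le C|\theta|(a_n^{1/4}\|A\xi_l\|+\nu_n\|\xi_l\|+|\theta|)+O(n^{-\infty}).$$
Since $\|A\xi_l\|\le\|AX_l\|+L^C|\theta|$, we get $[\eta]\le\mu$. This argument also applies off the grid.

*The drift.* Omit the index $l-1$, and put $\hat\zeta=\zeta/\{(1+z)(1+z+\zeta)\}$. The conditional mean of $1_{\mathscr Y_n}(Y_l)(\rho_{l,\theta}-\rho_l)$ is
$$\bar d_l=-A^*\hat\zeta+\theta'\int_{\mathscr Y_n}\frac{\dot r}{1+z}\,m\,dy+\varphi,\tag{17}$$
where
$$\varphi=\int_{\mathscr Y_n}\Bigl\{\frac{r_\theta-r-\theta'\dot r}{1+z}-(r_\theta-r)\hat\zeta\Bigr\}m\,dy.$$
We treat the three terms of (17) in turn.

By (15) and $A^*(I-P)=0$, the first term equals $-HX+A^*(\zeta-\hat\zeta-\eta)$. From (16),
$$|\zeta-\hat\zeta|\le C(\varepsilon+\sigma)|AX|+L^C|\theta|(|z|+|\theta|).$$
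Since $[z]\le L^C$, it follows that $[\zeta-\hat\zeta]\le\mu$.

Because $z$ is a function of $T$, Lemma 1 shows that the second term equals $\theta'G^*A^*(v-z)+O(n^{-\infty})$. By (12), its weighted partial sums are
$$\theta'G^*\{(\phi_i-\psi_i)-(\phi_N-\psi_N)\}+O(n^{-\infty}).$$
By Lemma 5, their $|\cdot|_1$ norm is at most $L^C\beta$.

The third term is holomorphic on $W$, and
$$\sup_W|\varphi|\le C|\theta|(|\theta|+\|\zeta\|)\le L^C|\theta|(a_n^{1/2}|\theta|+\tau)\,t_{l-1}^{-1/2}.$$
Split it as $A^*e^\circ+\varphi^\circ$ by Lemma 2(c). Then $[e^\circ]\le\mu$. Since $\sum_{j<l\le i}w_lt_{l-1}^{-1/2}\le Ca_n^{1/2}\omega_{ji}$, the weighted partial sums of $\varphi^\circ$ have $|\cdot|_1$ norm at most
$$L^C\nu_na_n^{1/2}|\theta|(a_n^{1/2}|\theta|+\tau)\le\mu.$$

*The noise.* Let $\Omega_i=\sum_{N<l\le i}(\Delta_l-\Delta_{l-1}-w_l\bar d_l)$. For $Y_l\in\mathscr Y_n$,
$$\Delta_l-\Delta_{l-1}=w_l(\rho_{l,\theta}-\rho_l)\{1+O(L^Cw_l)\},\qquad|\rho_{l,\theta}-\rho_l|\le L^C\{|\theta|+|\zeta_{l-1}(Y_l)|\}.$$
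Put $g_l=|\theta|+\|\zeta_{l-1}\|$. With sums over $j<l\le i$, Lemma 3 gives
$$\|\Omega_i-\Omega_j\|\le L^C\Bigl\{\Bigl(\sum w_l^2g_l^2\Bigr)^{1/2}+\sum w_l^2g_l+w_{j+1}(|\theta|+\sigma)\Bigr\}+n^{-5}.$$
The bound $g_l\le L^C(|\theta|+\sigma)$ and (10) yield $|\Omega|_1\le L^C(\beta+\sigma)$. We also have $g_l\le L^C|\theta|+\tau t_{l-1}^{-1/2}$ and $\sum_{N<l\le n}w_l^2/t_{l-1}\le CLw_N\le\varepsilon$. With Cauchy–Schwarz for the middle sum, these yield $|\Omega|_0\le\mu$.

*The linear recursion.* From $X-\Delta=(e^\Delta-1-\Delta)+x(e^\Delta-1)+\theta'Ge^\phi$ and Lemma 5,
$$|X-\Delta|_0\le\mu,\qquad|X-\Delta|_1\le\mu+L^C\sigma.$$
Thus $X$ satisfies the recursion of Lemma 4 with $e=\zeta-\hat\zeta-\eta+e^\circ$. The sequence $F$ is the sum of $\Delta_N$, $X-\Delta$, $\Omega$ and the two sequences of weighted partial sums above. We have shown that
$$[e]+|F|_0\le\mu,\qquad|F|_1\le\mu+L^C\sigma.$$
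Lemma 4 gives $|\Delta|_0\le\mu$ and $\tau\le\mu+L^C\sigma$.

By (9) and $w_N\le\varepsilon$, each increment $\Delta_l-\Delta_{l-1}$ with $l>N$ is holomorphic in $u$ and bounded by 1 within distance $L^{-2}$ of $\mathscr U$. Apply Bernstein's theorem and Markov's inequality to $\Delta_l-\Delta_N$. They give $\sigma\le L^C(|\Delta|_0+\beta)\le\mu$. Hence, for some constant $C_0\ge1$,
$$\sigma+\tau\le L^{C_0}\{\beta+(\varepsilon+\sigma)(\sigma+\tau)\}.\tag{18}$$

*Induction in time.* Let $\mathscr B_i=\{|\theta|<(2-i/n)\delta\}$. Suppose that on $\mathscr B_{i-1}$ the recursion is regular through time $i-1$, with $\sigma\le L^{-C_0}/4$. This holds for $i=N+1$.

By (16), $m_{i-1,\theta}(Y_i)\ne0$ and $w_i|\rho_{i,\theta}-1|\le\varepsilon$. So the recursion is regular through time $i$ on $\mathscr B_{i-1}$, with $\sigma\le L^{-C_0}/3$. At grid points, (18) then gives $\sigma+\tau\le2L^{C_0}\beta$.

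For $N\le l\le i$, the maps $\theta\mapsto\Delta_l$ and $\theta\mapsto X_l$ are holomorphic and bounded by 1 on $\mathscr B_{i-1}$, in the supremum and $L^2$ norms respectively. By Cauchy's estimate, they change by $O(n^{-4})$ between a point of $\mathscr B_i$ and its nearest grid point. Therefore $\sigma+\tau\le3L^{C_0}\beta$ throughout $\mathscr B_i$. Since $\beta$ is negligible, the induction continues to $i=n$. The bound on $[\eta]$ follows from $[\eta]\le\mu$. ∎

Let $h_i=\nabla\log f_{i,\theta}$ and $S_i=\nabla\log m_{i,\theta}$, both at $\theta=0$.

**Lemma 7.** *We have $\max_{i\le n}\|h_i\|_\infty\le L^C$, $\|PS_n\|\le L^Ca_n^{-1/2}$ and $\|S_n-\tilde s\|\le\varepsilon$.*

*Proof.* Let $\lambda_n$ be the least positive integer $\lambda$ such that, on $|\theta|<1/(n\lambda)$, the recursion is regular through time $n$ and $\max_{l\le n}\|\Delta_l\|_\infty\le\lambda|\theta|$. It is finite by analyticity and compactness of $\mathscr U$.

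Apply Lemma 6 with $\delta=1/(n\lambda_N)$ and $\beta=2/n$. The Schwarz lemma gives $\lambda_n\le L^{C_1}\lambda_N$ for large $n$. Since $\log N\le L^{1/2}$,
$$\lambda_n/(\log n)^{2C_1}\le\lambda_N/(\log N)^{2C_1}.$$
By induction $\lambda_n=O(L^{2C_1})$, which bounds $h_i$.

In the same application of Lemma 6, Cauchy's estimate gives $\|A\dot X_n\|\le L^Ca_n^{-1/2}$, where $\dot X_n=e^{\phi_n}h_n+Ge^{\phi_n}$. By Lemma 1,
$$(1+z_n)S_n=A(e^{\phi_n}h_n)+\dot Ae^{\phi_n}=A\dot X_n+(I-P)\dot Ae^{\phi_n}+O(n^{-\infty}).$$
The remaining claims follow, because $z_n$ is a function of $T$, $\|\phi_n\|_\infty\le\varepsilon$ and $\tilde s=(I-P)\dot A1$. ∎

### A1.4 The Hessian

Apply Lemma 6 with $\delta=4L^Ba_n^{-1/2}$ and $\beta=L^{2B+1}\nu_n$. Its hypotheses hold because $\lambda_N\le L^C$ and $N=n^{o(1)}$. By (15), uniformly in $|\theta|<\delta$ and $N\le l\le n$,
$$\|\zeta_l\|_\infty\le\varepsilon,\qquad\|\zeta_l-\theta'\tilde s\|\le\varepsilon t_l^{-1/2}.$$
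Consider the holomorphic function
$$\ell_n(\theta)-\ell_n(0)=\sum_{l<n}\log\Bigl(1+\frac{\zeta_l}{1+z_l}\Bigr)(Y_{l+1}).$$
Each argument of the logarithm is an average of $e^{\Delta_l}r_\theta/r=1+O(\varepsilon)$. So each summand is bounded by 1, and the first $N$ contribute $n^{o(1)}$.

For $l\ge N$, we have $\langle\zeta_l,1\rangle=O(n^{-\infty})$, since $m_{l,\theta}$ integrates to one. Also $\tilde s$ is orthogonal to functions of $T$. Thus the conditional mean of the summand is
$$-\Bigl\langle\zeta_l-\theta'\tilde s,\frac{z_l}{1+z_l}\Bigr\rangle-\frac12\langle\zeta_l,\zeta_l\rangle+O(\varepsilon\|\zeta_l\|^2)+O(n^{-\infty})=-\frac12\theta'\tilde I\theta+O(\varepsilon/t_l).$$
Its conditional variance is at most $L^C/t_l$, and $\sum_{N\le l<n}1/t_l\le CL/w_n$. By Lemma 3 and (8), at grid points,
$$\ell_n(\theta)-\ell_n(0)+\tfrac n2\theta'\tilde I\theta=O(\varepsilon n/a_n).$$
The left side is holomorphic and $O(n)$ on $|\theta|<\delta$. So Cauchy's estimate extends the bound from the grid to $|\theta|\le3\delta/4$. A second use of Cauchy's estimate bounds its Hessian by $\varepsilon n$ on $|\theta|\le\delta/4$. This proves (5).

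### A1.5 The value and the gradient

The first $n^{1/4}$ terms of $nK_n(0)$, $\nabla\ell_n(0)$ and $\sum\tilde s(Y_i)$ contribute at most $L^Cn^{1/4}\le\varepsilon n/a_n$. The corresponding part of $a_n$ is smaller still. All sums below therefore run over $n^{1/4}<i\le n$. On this range the preceding lemmas apply with $i$ in place of $n$.

If a sequence $\Psi_i$ is uniformly negligible on this range, summation by parts and monotonicity of the weights give
$$\sum(\Psi_i-\Psi_{i-1})/w_i=O(\varepsilon/w_n)=O(\varepsilon n/a_n).\tag{19}$$

*The value.* Expanding the logarithm gives
$$\frac{D_{i-1}-D_i}{w_i}=-\frac{z_{i-1}}{1+z_{i-1}}(Y_i)-\frac{w_i}2\|\rho_i-1\|^2+O(L^Cw_i^2).$$
The first term has conditional mean $\chi_{i-1}$. Since $\rho_i=r(Y_i,\cdot)\{1+O(\varepsilon)\}$, the conditional mean of $\|\rho_i-1\|^2$ is $J+O(\varepsilon)$. By Lemma 3, the centered terms sum to $O(\varepsilon\sqrt n)$. So (8) and (19) give
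$$\sum\chi_{i-1}=\tfrac12Ja_n+O(\varepsilon n/a_n).$$
Now $\langle1,z_{i-1}\rangle=0$ and $\|z_{i-1}\|_\infty\le\varepsilon$. Hence $-\log\{1+z_{i-1}(Y_i)\}$ is bounded by $\varepsilon$ and has conditional mean $\chi_{i-1}\{1/2+O(\varepsilon)\}$. Another application of Lemma 3 proves (3).

*The gradient.* Differentiating the recursion, as in Martin and Tokdar (2011, Appendix 2), gives
$$h_i-h_{i-1}=\frac{w_i\rho_i}{1+w_i(\rho_i-1)}\{s(Y_i,\cdot)-S_{i-1}(Y_i)\}.\tag{20}$$
Put $g=G_n1$ and
$$\Psi_i=-\langle1,h_i\rangle+\langle g,\phi_i\rangle.$$
Since $f_{i,\theta}$ integrates to one, $\langle e^{\phi_i},h_i\rangle=0$. So $\Psi_i=\langle x_i,h_i\rangle+\langle g,\phi_i\rangle$, which is negligible by Lemmas 1, 5 and 7.

Expand (20) and $\phi_i-\phi_{i-1}$ to second order in $w_i$, and use $\langle g,1\rangle=0$. The result is
$$\frac{\Psi_i-\Psi_{i-1}}{w_i}=\frac{S_{i-1}-\bar s+Ag}{1+z_{i-1}}(Y_i)+w_i\Xi_i+O(L^Cw_i^2),\tag{21}$$
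where
$$\Xi_i=\langle\rho_i(\rho_i-1),\,s(Y_i,\cdot)-S_{i-1}(Y_i)\rangle-\tfrac12\langle g,(\rho_i-1)^2\rangle.$$
By Lemma 1, $\bar s-Ag=\tilde s+O(n^{-\infty})$ in $L^2(m)$. So the first term on the right of (21) has negligible conditional variance. That term and $\Xi_i$ are bounded by $L^C$ on $\mathscr Y_n$. By Lemma 3, the centered terms in (21) sum to $O(\varepsilon\sqrt n)$.

It remains to compute the two conditional means. Omit the index $i-1$. The score $S$ satisfies $\langle S,1+z\rangle=0$, and $1/(1+z)=1-z+v$. Since $z$ and $v$ are functions of $T$,
$$\Bigl\langle S-\tilde s,\frac1{1+z}\Bigr\rangle=2\langle S,1\rangle+\langle PS,v\rangle.$$
By Lemmas 5 and 7,
$$|\langle PS,v\rangle|\le C\|PS\|\,\|z\|\,\|z\|_\infty\le\varepsilon/a_i.$$
These errors sum to at most $\varepsilon/w_n$.

Next let $j(u)=\mathsf E\{r(Y,u)-1\}^2$, which is holomorphic and bounded on $W$. By Lemmas 5 and 7,
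$$\mathsf E(\Xi_i\mid\mathscr A_{i-1})=\int\mathsf E\{r(r-1)(s-\tilde s)\}f^\star\,du-\tfrac12\langle g,j\rangle+O(\varepsilon).$$
By (2), and because $r$ is a function of $T$,
$$\mathsf E\{r(r-1)(s-\tilde s)\}=\mathsf E(r\,\mathcal Dr),\qquad\mathcal Dj=\mathsf E\,\mathcal D(r^2).$$
Lemma 1 gives $\langle g,j\rangle=\langle1,\mathcal Dj\rangle+O(n^{-\infty})$. Hence $\mathsf E(\Xi_i\mid\mathscr A_{i-1})=-\Gamma/2+O(\varepsilon)$.

Summing (21) and using (19) and (8), we obtain
$$\sum\langle S_{i-1},1\rangle=\tfrac14a_n\Gamma+O(\varepsilon n/a_n).$$
Finally, $(S_{i-1}-\tilde s)(Y_i)$ has conditional mean $\langle S_{i-1},1\rangle$ and negligible conditional variance. Lemma 3 therefore gives
$$\nabla\ell_n(0)=\sum_{i=1}^n\tilde s(Y_i)+\tfrac14a_n\Gamma+O(\varepsilon n/a_n),$$
which is (4). ∎

## Appendix 2: Proof of the global bound (7)

Again take $\theta^\star=0$. Let $m_{F,\theta}$ denote the mixture with mixing measure $F$, and let $d_H^2(m,m')=\int(\sqrt m-\sqrt{m'})^2\,dy$. We first show that
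$$\inf_Fd_H(m,m_{F,\theta})\ge c|\theta|\quad\text{for all }\theta\in\Theta.\tag{22}$$

Otherwise $d_H(m,m_{F_k,\theta_k})=o(|\theta_k|)$ along some sequence with $\theta_k\ne0$. Compactness and Assumption 6 give $\theta_k\to0$. Uniqueness of Laplace transforms then gives $F_k\to f^\star du$ weakly. Since $\int\tilde s\,m_{F,0}\,dy=0$ for every $F$, (9) yields
$$\int\tilde s\,(m_{F_k,\theta_k}-m)\,dy=\Bigl\{\int\mathsf E(\tilde s\dot r')\,dF_k\Bigr\}\theta_k+O(|\theta_k|^2)=\{\tilde I+o(1)\}\theta_k.$$
By Cauchy–Schwarz and $\mathsf E(|\tilde s|^2\bar r)<\infty$, the left side is $O\{d_H(m,m_{F_k,\theta_k})\}$. This contradicts nonsingularity of $\tilde I$, and proves (22).

Conditioning successively, (22) implies that for each fixed $\theta$,
$$\mathsf E\exp\{-nK_n(\theta)/2\}\le\exp(-cn|\theta|^2).\tag{23}$$

Let $\bar R_i=\sup_\theta R_\theta(Y_i)$ and $\bar M_i=\sup_{\theta,u}|\nabla\log p(Y_i\mid\theta,u)|$. Identity (20) holds at every real $\theta$, and $|S_{i-1,\theta}(Y_i)|\le\bar M_i+\|h_{i-1,\theta}\|_\infty$. Hence
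$$\|h_{i,\theta}\|_\infty\le(1+Cw_i\bar R_i)\|h_{i-1,\theta}\|_\infty+2\bar M_i.$$
The strong law and summation by parts give $\sum_{i\le n}\bar M_i\le Cn$ and $\sum_{i\le n}w_i\bar R_i\le Ca_n$. So $\ell_n$ is eventually Lipschitz on $\Theta$ with constant $e^{C_2a_n}$, for a nonrandom $C_2$.

An $e^{-C_2a_n}$-net of $\Theta$ needs at most $e^{Ca_n}$ points. By (23), a union bound and Borel–Cantelli, eventually $nK_n(\theta)\ge cn|\theta|^2-Ca_n$ at every point of the net. The Lipschitz bound extends this to all of $\Theta$, which proves (7). ∎
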